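# The Price of Parsimony for Auxiliary Likelihoods in State Space Models with a Diffusion State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary likelihoods for state space models are cheap because they compress the past into a few recursively updated numbers. We determine the best accuracy that $k$ such numbers can deliver. The state is a smooth scalar diffusion, observed through a smooth measurement density at $T$ equally spaced times in a fixed interval, and initialized with the steady-state uncertainty of its filter. Accuracy is the Hellinger distance between the true and auxiliary laws of the sample, stopped when a pilot estimate of the state leaves a compact interval. Under an explicit nondegeneracy condition, every $k$-state model whose forecasts depend regularly on the data has error at least a constant times $T^{-(k-1)/4}$. An explicit recursion attains this order. We verify the condition for all $k$ in the Heston and log-normal volatility models without leverage, and in models with Student $t$ or symmetric stable returns. We also characterize the models in which one regular state gives a vanishing error. With Gaussian returns, the diffusion coefficient of the variance must be proportional to its $5/3$ power; otherwise exactly two states are needed.

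## 1 Introduction

Martin, McCabe, Frazier, Maneesoonthorn and Robert (2019) conduct approximate Bayesian computation (ABC) in state space models with summaries taken from an auxiliary likelihood. Their auxiliary models include GARCH, which carries one number from each observation to the next, and an unscented Kalman filter, which carries two. They argue that the auxiliary model should be both parsimonious and close to the true model, and that closeness should make the summaries nearly sufficient. They leave this reasoning informal. Behind it lies a basic question: how close can a parsimonious auxiliary model be?

We answer this question for a scalar diffusion state sampled at high frequency, measuring parsimony by the dimension $k$ of the recursion. Under the smoothness, initialization, regularity and nondegeneracy conditions of Sections 2 and 3, the best order of the localized Hellinger error is exactly
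$$T^{-(k-1)/4},\qquad k=1,2,\ldots$$
The main contribution is the lower bound. It prescribes no functional form for the update or the forecast density. Both may depend on time, on the sample size and on the true model. Regularity serves to exclude devices such as packing several numbers into the digits of one.

Earlier work falls into three groups. The first constructs approximate filters. Picard (1986) obtains finite-dimensional approximations of increasing accuracy for a scalar diffusion in small Gaussian noise, and is the closest precedent for our upper bound. Related constructions are the projection filter (Brigo *et al.*, 1998) and the Laplace filter (Koyama *et al.*, 2010). Our expansion of the logarithm of the filter follows Mortensen (1968) and Hijab (1984).

The second group concerns volatility. Nelson and Foster (1994) find the first-order optimal one-state filter, which is score-driven in the sense of Creal *et al.* (2013). Koopman *et al.* (2016) and Hansen and Tong (2026) compare score-driven and state space filters, and Livieri and Palmari (2026) study tracking efficiency and diffusion limits. Wang (2002), Brown *et al.* (2003) and Buchmann and Müller (2012) examine the Le Cam equivalence of particular GARCH models and their continuous-time limits.

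The third group proves that certain models have no exact finite-dimensional filter (Hazewinkel *et al.*, 1983; Chaleyat-Maurel and Michel, 1984). Those results do not give the error that remains in a given dimension, and we know of no earlier matching bounds for it. Our proof borrows the rank argument of the Pitman–Koopman–Darmois theorem, and the distinction between reachability and observability from control theory (Hermann and Krener, 1977). It makes both quantitative along typical data records.

Section 2 describes the true and auxiliary models. Section 3 states the two bounds, and Section 4 applies them to stochastic volatility. Section 5 concludes. Proofs are in the appendix.

## 2 Auxiliary likelihoods in state space models

### 2.1 The data generating process

Let $X$ solve
$$dX(u)=b(X(u))\,du+\sqrt{a(X(u))}\,dW(u)$$
on an open interval $\mathcal X$, and put $x_t=X((t-1)/T)$. Given $X$, the observations $y_1,\ldots,y_T\in\mathbb R$ are independent with densities $g(y\mid x_t)$. Throughout,
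$$\varepsilon=T^{-1/2},\qquad n=\lfloor1/\varepsilon\rfloor,\qquad \ell(y,x)=\log g(y\mid x),\qquad \ell_j=\partial_x^j\ell .$$
The integer $n$ is the order of the filter's memory. We write $E_c$ for expectation under $g(\cdot\mid c)$.

**Assumption A:**

**(A1)** The functions $a>0$ and $b$ are $C^\infty$, and $X$ does not reach the boundary of $\mathcal X$ in finite time.

**(A2)** The density $g$ is positive and jointly $C^\infty$. For every compact $K\subset\mathcal X$, $i\ge0$ and $j\ge1$, each moment under $E_c$ of
$$\sup_{x\in K,\ |y'-y|\le1}|\partial_y^i\ell_j(y',x)|$$
is bounded uniformly in $c\in K$.

**(A3)** The information $I(c)=E_c\ell_1(y,c)^2$ is positive.

Let $D(c,x)=E_c\{\ell(y,c)-\ell(y,x)\}$. Define the *steady-state profile* $F_c$ by
$$F_c(c)=0,\qquad F_c'(x)=\operatorname{sign}(x-c)\sqrt{2D(c,x)/a(x)}.\tag{1}$$
Near $x=c$, the function $D$ is $(x-c)^2$ times a positive smooth function, so $F_c(x)$ is jointly smooth there. Put $f_j^*(c)=F_c^{(j)}(c)$. In particular $f_2^*=\sqrt{I/a}$.

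We fix $c_0\in\mathcal X$ and give $x_1$ the density proportional to $e^{-F_{c_0}/\varepsilon}$ on a fixed compact neighbourhood of $c_0$. This is the analogue of starting a Kalman filter at its steady-state variance. The resulting law of the observations is $P$.

### 2.2 Auxiliary models with $k$ states

A *$k$-state model* $Q$ has the form
$$y_t\mid y_{<t}\sim q_t(\cdot\mid h_t),\qquad h_{t+1}=\Psi_t(h_t,y_t)\in\mathbb R^k,\tag{2}$$
with $h_1$ nonrandom. All these objects may depend on $T$ and on the true model.

To avoid assumptions at the boundary of $\mathcal X$, we localize with the Nelson–Foster filter
$$m_1=c_0,\qquad m_{t+1}=m_t+\varepsilon\,\ell_1(y_t,m_t)/f_2^*(m_t).$$
Let $K\subset\mathcal X$ be a compact interval with $c_0$ in its interior, and let $\tau_K$ be the first $t$ with $m_t\notin K$. Denote by $H_K(P,Q)$ the Hellinger distance $\|\sqrt p-\sqrt q\|_2$ between the two laws of $(y_t:t\le T,\ t<\tau_K)$. We show in the appendix that the limiting probability of stopping can be made arbitrarily small by enlarging $K$.

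Some restriction on (2) is unavoidable, since interleaving digits stores the whole past in one real number.

**Assumption R (regularity on $K$):** There are $\kappa<1/2$ and $C_0<\infty$ such that, for each fixed $N\ge1$, the following holds with $P$-probability tending to one. For every $t\le T$ with $t<\tau_K$, every vector $\Delta$ supported on $\{t-2n,\ldots,t-1\}$ with $\max_i|\Delta_i|\le1$, and every $|\vartheta|\le\sqrt\varepsilon$:

**(R1)** The updates and the map $h\mapsto\sqrt{q_t(\cdot\mid h)}\in L^2$ are $C^\infty$ near the points visited up to time $t$ by the record $y+\vartheta\Delta$.

**(R2)** $\big\|\partial_\vartheta^N\sqrt{q_t(\cdot\mid h_t(y+\vartheta\Delta))}\big\|_2\le\varepsilon^{-C_0-\kappa N}$.

**Remark 1:** A smooth displacement of $n$ observations becomes statistically detectable at size $\sqrt\varepsilon$. Assumption R says that forecasts are smooth on a somewhat coarser scale. Lemma 6 verifies it for recursions $h_{t+1}=h_t+\varepsilon V(h_t,y_t)$ with uniformly smooth ingredients, which is the usual high-frequency form of GARCH and score-driven models.

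## 3 Accuracy of auxiliary likelihoods: Theory and computation

### 3.1 A nondegeneracy condition

Put $\lambda(c)=\sqrt{a(c)I(c)}$. Near $c$, define the coordinate
$$\zeta_c(x)=(x-c)\exp\int_c^x\left\{\frac{\lambda(c)}{a(u)F_c'(u)}-\frac1{u-c}\right\}du,$$
with smooth inverse $x_c(\zeta)$. It linearizes the vector field $aF_c'$:
$$aF_c'\,\partial_x=\lambda(c)\,\zeta\,\partial_\zeta.\tag{3}$$
Define
$$J_j(c)=\operatorname{Var}_c\Big[\partial_\zeta^j\,\ell(y,x_c(\zeta))\big|_{\zeta=0}\Big].$$
Thus $J_1=I$. For $j\ge2$, positivity of $J_j$ means that the data can move the $j$th Taylor coefficient of the log-filter in the coordinate $\zeta$. The drift $b$ plays no part.

**Assumption N$_k$:** There is an interior point $c_*$ of $K$ at which $J_2,\ldots,J_{k+1}$ are all positive.

### 3.2 The lower bound

**Theorem 1.** *Let $k\ge1$, and suppose that Assumptions A and N$_k$ hold. Every sequence $Q$ of $k$-state models that is regular on $K$ satisfies*
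$$\liminf_{T\to\infty}\ T^{(k-1)/4}\,H_K(P,Q)>0.$$

By data processing, the same bound holds for the Hellinger distance between the laws of the full sample. Their Kullback–Leibler divergence, in either direction, is therefore at least a constant times $T^{-(k-1)/2}$ for large $T$.

### 3.3 A recursion that attains the bound

We first construct a longer recursion and then discard most of it. Set $M=2k+4$. For $s=(s^1,\ldots,s^M)=(c,f_2,\ldots,f_M)$ with $f_2>0$, let
$$\Pi_s(x)=\sum_{j=2}^M\frac{f_j}{j!}(x-c)^j,\qquad
\pi_s(x)\propto\chi\!\left(\frac{x-c}{\sqrt\varepsilon\log(1/\varepsilon)}\right)e^{-\Pi_s(x)/\varepsilon},$$
$$r(y\mid s)=\int g(y\mid x)\pi_s(x)\,dx.$$
Here $\chi$ is a smooth cutoff, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Write $s^*(c)=(c,f_2^*(c),\ldots,f_M^*(c))$.

Introduce the operator
$$\mathcal H(\Phi)=-\tfrac12a\Phi'^2+\varepsilon\{\tfrac12a\Phi''+(a'-b)\Phi'\}-\varepsilon^2(\tfrac12a''-b')$$
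and, for $0\le u\le1$, the iterates
$$\Phi_{0,u}=\Pi_s-\varepsilon\ell(y,\cdot),\qquad \Phi_{i+1,u}=\Phi_{0,u}+\varepsilon\int_0^u\mathcal H(\Phi_{i,u'})\,du'.\tag{4}$$
The function $\Phi_{M,1}$ is a polynomial in $\varepsilon$ that equals $\Pi_s$ at $\varepsilon=0$. Take its critical point near $c$, and its derivatives of orders $2,\ldots,M$ at that point. Expanding these to order $\varepsilon^M$ defines the update
$$s^+=s+\sum_{i=1}^M\varepsilon^iV_i(s,y).\tag{5}$$
With $f_{M+1}=0$ and all functions evaluated at $c$, the leading term is
$$V_1^1=\frac{\ell_1}{f_2},\qquad V_1^j=f_{j+1}\frac{\ell_1}{f_2}-\ell_j-\left(\tfrac12a\Pi_s'^2\right)^{(j)}\quad(j\ge2).\tag{6}$$

Let $R$ be the $M$-state model with update (5), forecast density $r$ and initial state $s^*(c_0)$. Define $Q^{(k)}$ in the same way, except that after each update every $f_l$ with $l>k$ is reset to $f_l^*(c)$. This is a $k$-state model. Both models are continued arbitrarily if their state leaves the domain of these formulas. Neither depends on $K$.

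**Theorem 2.** *Under Assumption A, for every $k\ge1$ and every $K$, the sequence $Q^{(k)}$ is regular on $K$ and*
$$H_K(P,Q^{(k)})=O(T^{-(k-1)/4}).$$
*If $J_2\equiv0$, then $H_K(P,Q^{(1)})=O(T^{-1/4})$.*

**Remark 2:** The first discarded coefficient fluctuates by $\sqrt\varepsilon$. This error passes down the chain $f_{k+1},f_k,\ldots,f_2,c$ and shrinks by $\sqrt\varepsilon$ at each link. Each forecast is therefore wrong by $\varepsilon^{(k+1)/2}$, and the $T$ errors add in quadrature. Theorem 1 shows that, under N$_k$, no other regular use of $k$ numbers improves this order.

### 3.4 The smallest asymptotically exact model

**Corollary 1.** *Under Assumption A, consider sequences that are regular on every $K$. The smallest $k\ge1$ for which some $k$-state sequence satisfies $\|P-Q\|_{TV}\to0$ on the full sample is one if $J_2\equiv0$, and two otherwise.*

*Moreover, $J_2\equiv0$ if and only if $g$ is a one-parameter exponential family and $a\propto I^{-1/3}$ when the state is expressed in the natural parameter.*

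**Remark 3:** This gives a precise form to the sufficiency heuristic of Martin *et al.* Suppose that the model depends measurably on a parameter $\phi$ with a proper prior, and that Assumption A holds for each $\phi$. By dominated convergence, the joint laws of $(\phi,y)$ under $P$ and $Q^{(2)}$ merge in total variation. The expected distance between their conditional laws given any statistic is at most twice the joint distance. Hence the exact and auxiliary posteriors merge in prior-averaged total variation, as do the two partial posteriors given any summary. In this sense, a summary is asymptotically sufficient in the true model exactly when it is so in the two-state auxiliary model.

## 4 A case study of financial volatility models

### 4.1 Gaussian returns

Let $y_t\mid x_t\sim N(0,x_t)$ and $\mathcal X=(0,\infty)$. Then (A2) and (A3) hold.

**Proposition 1.** *Assume (A1).*

*(i) If $a(x)=\sigma^2x^{2\gamma}$ with $\gamma\le1$, then $J_j(c)>0$ for all $j$ and $c$. For each fixed $k$, Assumption N$_k$ holds for all but finitely many real $\gamma$.*

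*(ii) For general $a$, we have $J_2\equiv0$ if and only if $\sqrt{a(x)}\propto x^{5/3}$.*

The case $\gamma=1/2$ includes the square root model of Martin *et al.*, under their positivity restriction. The case $\gamma=1$ includes log-normal volatility and the GARCH diffusion. For these models, initialized as in Section 2.1, the optimal order is $T^{-(k-1)/4}$ for every $k$. In particular, no regular one-state GARCH model merges with them, whatever its innovation density or news impact curve.

### 4.2 Heavy-tailed returns

**Proposition 2.** *Let $g(y\mid x)=e^{-x}g_0(ye^{-x})$, and suppose that Assumption A holds. If $\log g_0(y)=O(\log|y|)$ in at least one tail, then $J_j(c)>0$ for all $j$ and $c$.*

Student $t$ densities and symmetric stable densities of index below two have polynomial tails. They also satisfy $|g_0^{(j)}|/g_0=O((1+|y|)^{-j})$, which gives (A2); see Zolotarev (1986) for stable tail expansions. With such returns, the order $T^{-(k-1)/4}$ is optimal for every $k$ and every state diffusion satisfying (A1).

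## 5 Conclusions and discussion

In a nondegenerate model of the kind studied here, each extra number carried by a regular auxiliary likelihood improves its best attainable accuracy by a factor of order $T^{1/4}$. Two numbers already give a vanishing error.

The lower bound concerns the auxiliary law of the data. It does not itself bound the error of an ABC posterior, since simulation from the true model can correct an inaccurate auxiliary likelihood. Nor does it exclude Le Cam equivalence through a transformation of the data. We have not treated leverage, vector states, jumps, or sharp rates under other initial laws. The diffusion assumption matters, since suitably chosen discrete-time transitions admit exact finite-dimensional filters (Shephard, 1994).

## Appendix: Proofs

### A.1 Preliminaries

Fix compact intervals $K\subset K'\subset K''\subset\mathcal X$, each in the interior of the next. The symbol $G=G(y)$ denotes a function each of whose moments under $E_c$ is bounded uniformly over $c\in K''$. Both $G$ and the constant $C$ may change from line to line. Assumption (A2) justifies the differentiations under the integral sign below.

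A quantity is *negligible* if it is $O(\varepsilon^N)$ for every $N$. We write $E_t$ for expectation given $y_{<t}$. For a stopping time $\tau$, the event $\{\tau\le t\}$ is determined by $y_{<t}$.

**Lemma 1.** *Let $z_1=0$ and let $p\ge2$ be even. Suppose that, for $t<\tau$,*
$$z_{t+1}-z_t=\sqrt\varepsilon\,\alpha_t,\qquad E_t(z_{t+1}-z_t)=-\varepsilon\lambda_tz_t+\varepsilon\alpha_t',$$
*where $\lambda_t\ge\lambda_0>0$. If $\alpha_t1_{t<\tau}$ and $\alpha_t'1_{t<\tau}$ have $L^p$ norms at most $w$, then $\sup_t\|z_t1_{t\le\tau}\|_p\le Cw$.*

*Proof.* We have $(z+d)^p\le z^p+pz^{p-1}d+C(z^{p-2}d^2+d^p)$. For $u_t=Ez_t^p1_{t\le\tau}$, the inequalities of Hölder and Young give $u_{t+1}\le(1-\varepsilon\lambda_0)u_t+C\varepsilon w^p$. Iterate. ∎

**Lemma 2.** *Let $d_t$ be the Hellinger distance between the forecasts of $R$ and $Q$ at time $t$, set to zero for $t\ge\tau_K$. With expectations and norms under $R$,*
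$$\frac16E\min\Big(1,\sum_{t\le T}d_t^2\Big)\le H_K^2(R,Q)\le\sum_{t\le T}\|d_t\|_4^2.$$

*Proof.* Let $Y_t$ be the square root of the stopped likelihood ratio $dQ/dR$ before observation $t$. Then $EY_t^2\le1$ and $E_tY_{t+1}=Y_t(1-d_t^2/2)$. Hence
$$H_K^2=2(1-EY_{T+1})=\sum_tE\,Y_td_t^2.$$
Cauchy–Schwarz gives the upper bound. Data processing at the first time that $Y_t<1/2$ gives $R(\min_tY_t<1/2)\le4H_K^2$. On the complementary event, $\sum d_t^2\le2\sum Y_td_t^2$. This gives the lower bound. ∎

### A.2 The long recursion

Call $s$ *admissible* if $c\in K'$ and $|f_j-f_j^*(c)|\le\eta$ for all $j$, where $\eta>0$ is a sufficiently small constant.

**Lemma 3.** *The following hold uniformly on a fixed neighbourhood of the admissible set.*

*(a) Each $V_i^j$, and each of its derivatives in $(s,y)$, is $O(G)$. Moreover, $V_i^j$ involves $s^l$ only for $l\le i+j$.*

*(b) If $x_t\sim\pi_s$, the expected total variation distance between the law of $x_{t+1}$ given $y_t$ and $\pi_{s^+}$ is $o(\varepsilon^{k+2})$.*

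*(c) Every derivative of $s\mapsto\sqrt{r(\cdot\mid s)}$ is bounded in $L^2$, and*
$$\|\partial_{s^j}\sqrt r\|_2\le C\varepsilon^{(j-1)/2}.$$
*If $\Gamma=O(G)$, then $\int\Gamma r=E_c\Gamma+O(\sqrt\varepsilon)$.*

*Proof.* (a) The $V_i^j$ are polynomials in $1/f_2$, the $f_l$, and derivatives at $c$ of $a$, $b$ and $\ell_1$. This gives the bounds.

Induction in (4) shows that the coefficient of $\varepsilon^i$ involves derivatives of $\Pi_s$ of order at most $i$. Solving $\Phi_{M,1}'(c+d)=0$ term by term shows that $d=O(\varepsilon)$, and that its coefficient of $\varepsilon^i$ involves $f_l$ only for $l\le i+1$. Substituting into
$$\Phi_{M,1}^{(j)}(c+d)=\sum_{l\ge0}\Phi_{M,1}^{(j+l)}(c)\,d^l/l!$$
as a formal series proves the claim.

(b) Fix a small $\delta>0$, and write $A\lesssim B$ for $|A|\le\varepsilon^{-C\delta}B$ with $C$ independent of $\delta$. Outside an event of negligible probability, $G(y)\le\varepsilon^{-\delta}$.

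Let $L$ be the generator of $X$ and $\mathsf K_u$ its semigroup. The semigroup is symmetric with respect to the speed measure (Itô and McKean, 1965, §4.11). Together with Dynkin's formula, this gives
$$\rho\mathsf K_u-\rho=\int_0^u(L^*\rho)\mathsf K_{u'}\,du'\qquad(\rho\in C_c^\infty).$$
Direct differentiation gives $\varepsilon^2L^*e^{-\Phi/\varepsilon}=-\mathcal H(\Phi)e^{-\Phi/\varepsilon}$.

Each iteration in (4) gains a factor $\varepsilon$ in the difference of successive iterates, with all derivatives. Therefore
$$\partial_u\Phi_{M,u}-\varepsilon\mathcal H(\Phi_{M,u})\lesssim\varepsilon^{M+1}.$$
Let $\rho_u$ be $e^{-\Phi_{M,u}/\varepsilon}$ times the cutoff in $\pi_s$, scaled so that $\rho_0$ has mass one. Then $\rho_0$ is the law of $x_t$ given $y_t$.

On the support, with $z=(x-c)/\sqrt\varepsilon$, we have $\Phi_{M,u}/\varepsilon=-\ell(y,c)+f_2z^2/2+o(1)$. So the masses of the $\rho_u$ are bounded, and terms containing derivatives of the cutoff are negligible. Duhamel's formula gives
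$$\|\rho_0\mathsf K_{\varepsilon^2}-\rho_1\|_1\le\int_0^1\|(\partial_u-\varepsilon^2L^*)\rho_u\|_1\,du\lesssim\varepsilon^M.$$

Since $\Pi_s$ has degree $M$, we have $\Phi_{M,1}^{(M+1)}\lesssim\varepsilon$. The truncation error in (5) is $\lesssim\varepsilon^{M+1}$. Taylor's theorem shows that $(\Phi_{M,1}-\Pi_{s^+})/\varepsilon$ is constant on the support, up to an error $\lesssim\varepsilon^{(M+1)/2}$. Recentring the cutoff has a negligible effect. Since $(M+1)/2=k+5/2$, a small $\delta$ proves (b).

(c) Write $r=\int g_z\,\varpi(dz)$, where $g_z=g(y\mid c+\sqrt\varepsilon z)$ and $\varpi$ is the law of $z$ under $\pi_s$. This law does not depend on $c$, and its moments are bounded. Any derivative of $r$, divided by $r$, is the conditional expectation given $y$ of a quantity bounded by a polynomial in $G$ and $|z|$. Such ratios have bounded moments, so all derivatives of $\sqrt r$ are bounded in $L^2$.

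For $j\ge2$,
$$\partial_{f_j}r=-\varepsilon^{j/2-1}\operatorname{Cov}_\varpi(g_z,z^j)/j!.\tag{7}$$
By Cauchy–Schwarz,
$$\operatorname{Cov}_\varpi(g_z,z^j)^2\le r\iint(\sqrt{g_z}-\sqrt{g_{z'}})^2(z^j-z'^j)^2\,\varpi(dz)\varpi(dz').$$
Dividing by $r$ and integrating over $y$ gives $O(\varepsilon)$, as required. The last assertion follows from $|E_x\Gamma-E_c\Gamma|\le C|x-c|$. ∎

We shall need $J_2$ explicitly. Differentiating $aF_c'^2/2=D$ three times gives
$$f_3^*/f_2^*=-a'/a-E_c\ell_3/(3I).$$
Expanding (3) to second order gives $x_c''(0)=2a'/a+f_3^*/f_2^*$. Therefore
$$J_2=E_c(\ell_2+I+\beta\ell_1)^2,\qquad \beta=\frac{a'}a-\frac{E_c\ell_3}{3I}.\tag{8}$$

Run the states $s_t$ of $R$ and $\tilde s_t$ of $Q^{(k)}$ on the same data, including the reset coordinates in $\tilde s_t$. Put
$$w_j=f_j-f_j^*(c),\qquad e_j=s^j-\tilde s^j.$$
Let $\tau^*$ be the first time at which $s_t$ is inadmissible, some $|e_j|$ with $j\le k$ exceeds $\eta$, or $|m_t-c_t|>\eta$, capped at $T+1$. To define these quantities at $\tau^*$, extend the $f_j^*$ from $K''$ to $\mathbb R$ with bounded derivatives.

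**Lemma 4.** *Under $R$, restricted to $\{t\le\tau^*\}$, for every $p$ and uniformly in $t$,*
$$\|w_j\|_p\le C\sqrt\varepsilon,\qquad \|e_j\|_p\le C\varepsilon^{(k+2-j)/2},\qquad\|m_t-c_t\|_p\le C\varepsilon.$$
*If $k=1$ and $J_2\equiv0$, then $\|e_j\|_p\le C\varepsilon^{(4-j)/2}$. Outside an event of negligible probability, $\tau^*\ge\tau_K\wedge(T+1)$.*

*Proof. The deviations $w_j$.* Their increments are $O(\varepsilon G)$. By (6) and Lemma 3(c), the conditional mean increment of $w_j$ is
$$\varepsilon\,\partial_x^j\{D(c,x)-\tfrac12a\Pi_s'^2\}\big|_{x=c}+O(\varepsilon^{3/2}).$$
By (1), the derivative vanishes at $s=s^*(c)$. It equals $-\lambda_jw_j+O(\sum_{l<j}|w_l|)$, where
$$\lambda_2=a(f_2+f_2^*),\qquad \lambda_j=jaf_2\quad(j\ge3).$$
Lemma 1 and induction on $j$ give the first bound.

*The errors $e_j$.* Let $N_j=\varepsilon^{-(k+2-j)/2}\sup_t\|e_j1_{t\le\tau^*}\|_p$, which is finite. For $l>k$, the inequality $|e_l|\le|w_l|+C|e_1|$ gives
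$$N_l\le C(1+\sqrt\varepsilon N_1).\tag{9}$$
For $j\le k$, Lemma 3(a) bounds the increment of $e_j$ by $G\sum_i\varepsilon^i\sum_{l\le i+j}|e_l|$.

Since $E_t\ell_1(y_t,c_t)=O(\sqrt\varepsilon)$, formula (6) gives
$$E_t\{V_1^j(s,y)-V_1^j(\tilde s,y)\}=-\tilde\lambda_je_j+O\Big(\sum_{l<j}|e_l|+\sqrt\varepsilon\,|e_{j+1}|\Big).$$
Here $\tilde\lambda_j=j\lambda(c)+O(\eta+\sqrt\varepsilon)$. For $j=1$ this uses $E_c\ell_2=-I$ and $I/f_2^*=\lambda$.

For $i\ge2$ and $l\le i+j$, the term $\varepsilon^i|e_l|$ contributes $\varepsilon^{i-1-(l-j)/2}N_l$ to the normalized bound in Lemma 1. The exponent is nonnegative, and is at least one if $l\le j$. Consequently
$$N_j\le C\sum_{l>j}N_l+C\sqrt\varepsilon\sum_lN_l\qquad(j\le k).\tag{10}$$
Downward substitution in (9) and (10) yields $\sum_jN_j\le C+C\sqrt\varepsilon\sum_jN_j$. This is the second bound.

The filter $m_t$ obeys the one-state recursion up to $O(\varepsilon^2G)$ per step. The same argument with $k=j=1$ gives the third bound.

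*The degenerate case.* By (6), the increment of $w_2$ is
$$\varepsilon\{-(\ell_2+I+\tilde\beta\ell_1)-\lambda_2w_2+O(|w_2|+|w_3|)\ell_1\}+O(\varepsilon^2G),$$
where the coefficient $O(|w_2|+|w_3|)$ is known before $y_t$, and $\tilde\beta=\{(f_2^*)'-f_3^*\}/f_2^*$. The identity $I'=-E_c\ell_3-E_c\ell_1\ell_2$ gives
$$\tilde\beta=\tfrac12(\beta-E_c\ell_1\ell_2/I).$$
If $J_2\equiv0$, then $\ell_2+I+\beta\ell_1=0$. Multiplying by $\ell_1$ and averaging shows that $\tilde\beta=\beta$. The leading noise term therefore vanishes, and Lemma 1 gives $\|w_2\|_p\le C\varepsilon$. Now (9) and (10) hold for the one-state model with the normalization $\varepsilon^{(4-j)/2}$.

*Stopping.* By Markov's inequality and a union bound, no threshold $\eta$ is crossed, except with negligible probability. Thus $m_t$ leaves $K$ no later than $c_t$ leaves $K'$. ∎

**Lemma 5.** *For every stopping time $\tau\le\tau^*$, the true law of $(y_{<\tau},x_\tau)$ is within $o(\varepsilon^k)$ in total variation of the law obtained by drawing $y_{<\tau}$ from $R$ and then $x_\tau$ from $\pi_{s_\tau}$. In particular, $H_K(P,R)=o(\varepsilon^{k/2})$.*

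*Proof.* By Taylor's theorem, the initial law differs from $\pi_{s^*(c_0)}$ by at most $\varepsilon^{(M-1)/2}$ times a power of $\log(1/\varepsilon)$.

Freeze both processes at $\tau$. Apply to both joint laws the true kernel that emits $y_t$ and moves the state. This does not increase their distance, and in the second law it emits $y_t$ exactly from $r(\cdot\mid s_t)$. Replacing the resulting conditional law of $x_{t+1}$ by $\pi_{s_{t+1}}$ costs $o(\varepsilon^{k+2})$, by Lemma 3(b). There are $T=\varepsilon^{-2}$ steps.

The last assertion follows from Lemma 4, because squared Hellinger distance is at most twice total variation. ∎

**Lemma 6.** *Let $\Psi_t(h,y)=h+\varepsilon V(h,y)$. Suppose that, with $P$-probability tending to one, the states before $\tau_K$ lie in a set $S$. Suppose that on a neighbourhood of $S$ of fixed radius, uniformly in $t$ and $T$, each derivative of $\sqrt{q_t}$ is bounded in $L^2$, and each derivative of $V$ at $(h,y')$ is $O(G(y))$ for $|y'-y|\le1$. Then Assumption R holds.*

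*Proof.* Under $R$, the conditional moments of $G(y_t)$ are bounded before $\tau^*$. Burkholder's inequality and a union bound show that $\varepsilon\sum G(y_t)\le C$ over all windows of length $2n$ before $\tau_K$, with probability tending to one. Lemma 5 transfers this to $P$.

On this event, the discrete Gronwall inequality keeps the perturbed state within $C\sqrt\varepsilon$ of the original one. Differentiating the recursion in $\vartheta$ and applying Gronwall inductively bounds each derivative of the state by a constant. The chain rule gives (R2) with $\kappa=0$ and $C_0=1$. ∎

### A.3 Proof of Theorem 2

Lemmas 3–6 show that $Q^{(k)}$ and $R$ are regular on $K$. By Lemmas 3(c) and 4, the distances between their forecasts satisfy
$$\|d_t\|_4\le C\sum_j\varepsilon^{(j-1)/2}\varepsilon^{(k+2-j)/2}\le C\varepsilon^{(k+1)/2}.$$
Lemma 2 gives $H_K^2(R,Q^{(k)})\le C\varepsilon^{k-1}$, and Lemma 5 allows us to replace $R$ by $P$.

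In the degenerate case $\|d_t\|_4\le C\varepsilon^{3/2}$, so $H_K(P,Q^{(1)})=O(\sqrt\varepsilon)$. ∎

### A.4 Proof of Theorem 1

We perturb a block of data in $k+1$ directions. Some combination of these leaves the auxiliary state unchanged to first order. We show that it changes the forecasts of $R$, and then convert this into a forecast error on unperturbed data.

Let $U\subset\operatorname{int}K$ be a small compact neighbourhood of $c_*$. Take any sequence $t_0\in[T/2,T-2n]$, and put
$$t_1=t_0+n,\qquad t_2=t_0+2n,\qquad \mathcal A=\{\tau_K>t_0,\ c_{t_0}\in U\}.$$
Because the sequence is arbitrary, the estimates below are uniform in $t_0$. The constants $C_1,C_2,\ldots$ are positive.

With probability bounded below, the nondegenerate diffusion $X$ stays in a compact subinterval of $\operatorname{int}K$, and stays well inside $U$ during $[1/2,1]$. Lemmas 4 and 5, applied at $\tau_K\wedge t_0\wedge\tau^*$, then give $\liminf R(\mathcal A)>0$.

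In Steps 1–3 we work under $R(\cdot\mid\mathcal A)$ and write $c=c_{t_0}$. The increments of $c_t$ have conditional mean $O(\varepsilon^{3/2})$ and variance $O(\varepsilon^2)$. Together with Lemma 4, this gives
$$\max_{t_0\le t\le t_2}|s_t-s^*(c)|\to0\quad\text{in probability}.\tag{11}$$
Also $\tau_K>t_2$ with probability tending to one.

**Step 1: The data can move $k+1$ coordinates.** By Assumption N$_k$, there are $\psi_1,\ldots,\psi_{k+1}\in C_c^\infty(\mathbb R)$ with
$$E_{c_*}\Big[\psi_j(y)\,\partial_y\partial_\zeta^j\ell(y,x_{c_*}(\zeta))\big|_{\zeta=0}\Big]\ne0.\tag{12}$$
Distinct exponentials are linearly independent. We can therefore choose smooth functions $\omega_i$ with
$$\int_0^1\omega_i(u)e^{-j\lambda(c_*)(1-u)}\,du=1_{i=j},\qquad 1\le i,j\le k+1.\tag{13}$$
For $\vartheta\in\mathbb R^{k+1}$, set
$$y_t(\vartheta)=y_t+\sum_i\vartheta_i\,\omega_i(\varepsilon(t-t_0))\,\psi_i(y_t),\qquad t_0\le t<t_1,$$
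and leave all other observations unchanged. Scale the $\psi_i$ so that each displacement is at most $|\vartheta|$. A dot denotes the derivative at $\vartheta=0$ along a unit vector $v$.

Differentiating (5) gives a linear recursion for $\dot s_t$. In the time $u=\varepsilon(t-t_0)$, its solution is uniformly within $o_P(1)$ of the solution of
$$\frac{d\dot s}{du}=E_c[\partial_sV_1]\,\dot s+\sum_iv_i\omega_i(u)E_c[\psi_i\,\partial_yV_1],\qquad\dot s(0)=0,\tag{14}$$
where $V_1$ is evaluated at $s^*(c)$. Indeed, $\varepsilon\sum G(y_t)=O_P(1)$, so the discrete solution and its total variation are $O_P(1)$. By (11), Lemma 3(c) and Doob's inequality, $\varepsilon$ times the partial sums of the centred coefficients tends to zero uniformly. Summation by parts and Gronwall's inequality give the approximation.

To solve (14), consider the variation
$$\dot\Pi(x)=\sum_{j\ge2}\dot f_j(x-c)^j/j!-\dot c\,\Pi_{s^*(c)}'(x).$$
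Its derivatives at $c$ are $A_j=\dot f_j-f_{j+1}^*\dot c$, with the convention $\dot f_1=0$. Formula (6) says that
$$1_{j\ge2}V_1^j-f_{j+1}V_1^1=-\partial_x^j\{\ell+\tfrac12a\Pi_s'^2\}\big|_{x=c}.$$
Linearize this identity and take $E_c$. The term containing $\dot f_{j+1}$ vanishes because $E_cV_1^1=0$. The term from moving the evaluation point vanishes by (1), since $j+1\le M$. Hence, for $1\le j\le k+1$,
$$\frac{dA_j}{du}=-\partial_x^j\Big\{aF_c'\,\dot\Pi'+\sum_iv_i\omega_i(u)E_c[\psi_i\,\partial_y\ell(y,x)]\Big\}\Big|_{x=c}.$$

This is an identity between Taylor expansions, modulo constants, so it can be read in the coordinate $\zeta$. By (3), the quantities $Z_j=\partial_\zeta^j\dot\Pi(x_c(\zeta))|_{\zeta=0}$ satisfy
$$\frac{dZ_j}{du}=-j\lambda(c)Z_j-\sum_iv_i\omega_i(u)E_c[\psi_i\,\partial_y\partial_\zeta^j\ell].$$
At $c=c_*$, equations (12) and (13) make $Z_j(1)$ a nonzero multiple of $v_j$. The vector $(Z_1,\ldots,Z_{k+1})$ is a linear function of $(\dot s^1,\ldots,\dot s^{k+1})$, with coefficients continuous in $c$. For small enough $U$, with probability tending to one,
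$$|(\dot s^1_{t_1},\ldots,\dot s^{k+1}_{t_1})|\ge C_1\quad\text{for every unit }v.\tag{15}$$

The derivative of the auxiliary state $h_{t_1}\in\mathbb R^k$ with respect to $\vartheta\in\mathbb R^{k+1}$ has a nontrivial kernel. Choose a unit vector $v$ in it, measurably as a function of $y_{<t_1}$. Where the derivative does not exist, choose $v$ arbitrarily. On the event in Assumption R,
$$\partial_v\sqrt{q_t}=0,\qquad t_1\le t<t_2.\tag{16}$$

**Step 2: Later forecasts reveal this direction.** For $t\ge t_1$, put
$$\xi_t^j=\varepsilon^{j/2-1}\dot s_t^j/\rho,\qquad 1\le j\le M,$$
where $\rho$ is chosen so that $|\xi_{t_1}|=1$. By (15), $\rho\ge C_1\varepsilon^{(k-1)/2}$.

In the differentiated recursion, the coefficient of $\xi^l$ in the increment of $\xi^j$ is
$$\sum_i\varepsilon^{i-(l-j)/2}\,\partial_{s^l}V_i^j.$$
By Lemma 3(a), each exponent that occurs is at least one, except when $i=1$ and $l=j+1$. Thus
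$$\xi_{t+1}-\xi_t=\sqrt\varepsilon\,\ell_1(y_t,c_t)B_t\xi_t+O(\varepsilon G)|\xi_t|.\tag{17}$$
The matrix $B_t$ is zero off its superdiagonal, whose entries are $-f_2^{-2},f_2^{-1},\ldots,f_2^{-1}$.

The increment in (17) has conditional mean $O(\varepsilon)|\xi_t|$ and conditional $p$th moment $O(\varepsilon^{p/2})|\xi_t|^p$. Gronwall's and Burkholder's inequalities make the interpolated process tight in $C[0,1]$, in the time $u=\varepsilon(t-t_1)$. By (11) and the usual martingale limit argument (Jacod and Shiryaev, 2003, Chapter IX), any subsequential limit of $(c,\xi)$ has the following properties. The process $\xi$ is a continuous semimartingale with $|\xi(0)|=1$, and for every row vector $\nu$ depending only on $c$,
$$d\langle\nu\xi\rangle=I(c)\,(\nu B\xi)^2\,du.\tag{18}$$
Here $B$ is the matrix above with $f_2=f_2^*(c)$.

Let $\Gamma(y)=\operatorname{sign}\ell_1(y,c_*)$ and $\bar\Gamma(x)=E_x\Gamma$. Since $\bar\Gamma'(c_*)=E_{c_*}|\ell_1|>0$, we may assume that $\bar\Gamma'>0$ on $U$. By (7),
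$$\partial_v\int\Gamma(y)r(y\mid s_t)\,dy=\rho\sqrt\varepsilon\,\{\bar\Gamma'(c)\,\mu\xi_t+o_P(1)|\xi_t|\},\tag{19}$$
uniformly over the block. Here $\mu_1=1$ and $\mu_j=-Ez^{j+1}/j!$ for $j\ge2$, with $z\sim N(0,1/f_2^*(c))$.

In every limit, $\int_0^1(\mu\xi)^2du>0$ almost surely. To see this, note that on the event $\mu\xi\equiv0$, formula (18) forces $\mu B\xi\equiv0$, then $\mu B^2\xi\equiv0$, and so on. The first nonzero entry of $\mu B^{j-1}$ is in position $j$. These $M$ rows are therefore linearly independent, so $\xi\equiv0$ on that event. This contradicts $|\xi(0)|=1$.

The left side of (19) is at most $2\|\partial_v\sqrt{r(\cdot\mid s_t)}\|_2$ in absolute value. Tightness now gives a constant $C_2$ such that, with probability at least $1/2$ for large $T$,
$$\sum_{t_1\le t<t_2}\big\|\partial_v\sqrt{r(\cdot\mid s_t)}\big\|_2^2\ge C_2\,\varepsilon^{k-1}.\tag{20}$$

**Step 3: From derivatives to errors.** For $\theta$ in the unit ball of $\mathbb R^{k+1}$, let
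$$\mathcal D(\theta)=\Big(\sqrt{r(\cdot\mid s_t)}-\sqrt{q_t(\cdot\mid h_t)}\Big)_{t_1\le t<t_2},$$
computed from the record $y(\sqrt\varepsilon\theta)$. This takes values in the Hilbert space $(L^2)^n$. By (16) and (20), $\|\partial_v\mathcal D(0)\|^2\ge C_2\varepsilon^k$.

Both models are regular. Hence $\mathcal D$ differs from its Taylor polynomial of degree $N-1$ by at most
$$C\sqrt n\,\varepsilon^{N/2}(1+\varepsilon^{-C_0-\kappa N}).$$
Since $\kappa<1/2$, this is $o(\varepsilon^{k/2})$ for a sufficiently large fixed $N$.

For polynomials of fixed degree on the unit ball, the supremum of the gradient is at most a constant times the supremum of the polynomial. Testing against linear functionals extends this to Hilbert-valued polynomials. The Taylor polynomial therefore has supremum at least a constant times $\varepsilon^{k/2}$. By the same gradient bound, its norm exceeds half that supremum on a fixed fraction of the ball.

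Let $\mathcal L(y)$ be the sum of the squared Hellinger distances between the two forecasts over $t_1\le t<t_2$. By Fubini's theorem, for all large $T$ there is a deterministic $\theta$ with
$$R\big(\mathcal A,\ \mathcal L(y(\sqrt\varepsilon\theta))\ge C_3\varepsilon^k\big)\ge C_4.\tag{21}$$

**Step 4: Removing the perturbation.** By Lemma 5, inequality (21) holds under $P$ up to $o(1)$. On $\mathcal A$, the latent states in the perturbed block lie in $K'$, except with probability $o(1)$.

Condition on such a latent path. The observations are then independent. Each perturbed observation is transformed by a diffeomorphism that is the identity outside a fixed compact set and is $O(\sqrt\varepsilon)$ from the identity in $C^1$. Its density ratio relative to $g(\cdot\mid x_t)$ is uniformly $1+O(\sqrt\varepsilon)$ and has mean one. The joint ratio thus has second moment at most $(1+C\varepsilon)^n\le C$.

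The event $\mathcal A$ is unaffected by the perturbation. Cauchy–Schwarz gives
$$C_4-o(1)\le C\,P(\mathcal A,\ \mathcal L(y)\ge C_3\varepsilon^k)^{1/2}.$$
Return to $R$ by Lemma 5, and recall that $\tau_K>t_2$ on $\mathcal A$ except with probability $o(1)$. We obtain
$$R\Big(\sum_{t_1\le t<t_2}d_t^2\ge C_3\varepsilon^k\Big)\ge C_5.$$

Choose of order $1/\varepsilon$ disjoint pairs of blocks in $[T/2,T]$, and let $S$ count those in which this event occurs. Then
$$\sum_td_t^2\ge C_3\varepsilon^kS,\qquad \varepsilon^kS\le C,\qquad ES\ge C_6/\varepsilon.$$
Hence $E\min(1,\sum_td_t^2)\ge C_7\varepsilon^{k-1}$. Lemma 2 gives $H_K(R,Q)\ge C_8\varepsilon^{(k-1)/2}$. Since $H_K(P,R)=o(\varepsilon^{k/2})$, the theorem follows. ∎

### A.5 Proof of Corollary 1

Lemmas 4 and 5, applied at the exit time, show that $\limsup P(\tau_K\le T)$ is at most the probability that $X$, started from $c_0$, leaves any fixed smaller interval by time one. By (A1), this can be made arbitrarily small by enlarging $K$. Coupling the stopped records gives
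$$\|P-Q\|_{TV}\le H_K(P,Q)+P(\tau_K\le T).$$
Theorem 2 therefore shows that two states always suffice, and that one suffices if $J_2\equiv0$. Otherwise N$_1$ holds for some $K$, and Theorem 1 excludes one state.

By (8), $J_2\equiv0$ means that $\ell_2+\beta\ell_1=-I$ for all $y$ and $x$. Solving this equation in $x$ gives
$$\ell(y,x)=\theta(x)S(y)+A(x)+B(y),\qquad\theta'=\exp\Big(-\int\beta\Big)>0,$$
which is an exponential family.

A smooth change of state coordinate alters $\zeta$ only by a constant factor, so we may use the natural parameter. There $\ell_2=-I$ and $\ell_3=-I'$. By (8), $J_2\equiv0$ is then equivalent to $a'/a+I'/(3I)=0$. This proves both directions. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) Put $L(\zeta)=\log\{c/x_c(\zeta)\}$. The part of $\ell$ that depends on $y$ is $-y^2e^L/(2c)$. So $J_j(c)>0$ exactly when the $j$th Taylor coefficient of $e^L$ is nonzero.

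Here $D=(e^L-1-L)/2$ and $\lambda^2=\sigma^2c^{2\gamma-2}/2$. Equations (1) and (3) give
$$(\zeta\partial_\zeta L)^2=2e^{2(1-\gamma)L}(e^L-1-L).$$
Differentiation yields
$$(\zeta\partial_\zeta)^2L=L+\sum_{i\ge2}a_iL^i,$$
where each $a_i$ is a polynomial in $\gamma$ that is positive for $\gamma\le1$.

Write $L=\sum_{j\ge1}L_jz^j$ with $z=-\zeta/c$, so that $L_1=1$. For $j\ge2$,
$$(j^2-1)L_j=[z^j]\sum_{i\ge2}a_iL^i,$$
and the right side involves only $L_1,\ldots,L_{j-1}$. By induction, each $L_j$ is a polynomial in $\gamma$ that is positive for $\gamma\le1$. The same is then true of each coefficient of $e^L$ as a series in $z$. A nonzero polynomial has finitely many roots, which proves both assertions.

(ii) Direct substitution in (8) gives
$$\ell_2+I+\beta\ell_1=\frac1{c^2}\left(\frac{c\,a'(c)}{2a(c)}-\frac53\right)\left(\frac{y^2}c-1\right).$$
This vanishes identically exactly when $a(c)\propto c^{10/3}$. ∎

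*Proof of Proposition 2.* Put $\Lambda(u)=\log g_0(\pm e^u)$, with the sign of the assumed tail. If $J_j(c)=0$, then $\ell_j$ plus a linear combination of $\ell_1,\ldots,\ell_{j-1}$ is constant in $y$. Thus $\Lambda$ solves a nontrivial linear differential equation with constant coefficients and constant right side. It is therefore a finite sum of polynomials times complex exponentials.

The function $\Lambda$ converges at $-\infty$ and is $O(u)$ at $+\infty$. These growth bounds force all the exponents to be purely imaginary. Convergence at $-\infty$ then forces $\Lambda$ to be constant. So $g_0$ is a positive constant on a half-line, which is impossible for a density. ∎

## References

Brigo, D., Hanzon, B. and Le Gland, F. (1998). A differential geometric approach to nonlinear filtering: the projection filter. *IEEE Transactions on Automatic Control*, 43, 247–252.

Brown, L. D., Wang, Y. and Zhao, L. H. (2003). On the statistical equivalence at suitable frequencies of GARCH and stochastic volatility models with the corresponding diffusion model. *Statistica Sinica*, 13, 993–1013.

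Buchmann, B. and Müller, G. (2012). Limit experiments of GARCH. *Bernoulli*, 18, 64–99.

Chaleyat-Maurel, M. and Michel, D. (1984). Des résultats de non existence de filtre de dimension finie. *Stochastics*, 13, 83–102.

Creal, D., Koopman, S. J. and Lucas, A. (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics*, 28, 777–795.

Hansen, P. R. and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

Hazewinkel, M., Marcus, S. I. and Sussmann, H. J. (1983). Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters*, 3, 331–340.

Hermann, R. and Krener, A. J. (1977). Nonlinear controllability and observability. *IEEE Transactions on Automatic Control*, 22, 728–740.

Hijab, O. (1984). Asymptotic Bayesian estimation of a first order equation with small diffusion. *Annals of Probability*, 12, 890–902.

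Itô, K. and McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Koopman, S. J., Lucas, A. and Scharth, M. (2016). Predicting time-varying parameters with parameter-driven and observation-driven models. *Review of Economics and Statistics*, 98, 97–110.

Koyama, S., Castellanos Pérez-Bolde, L., Shalizi, C. R. and Kass, R. E. (2010). Approximate methods for state-space models. *Journal of the American Statistical Association*, 105, 170–180.

Livieri, G. and Palmari, G. (2026). Proper-score observation-driven filters: tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828.

Martin, G. M., McCabe, B. P. M., Frazier, D. T., Maneesoonthorn, W. and Robert, C. P. (2019). Auxiliary likelihood-based approximate Bayesian computation in state space models. *Journal of Computational and Graphical Statistics*, 28, 508–522. arXiv:1604.07949.

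Mortensen, R. E. (1968). Maximum-likelihood recursive nonlinear filtering. *Journal of Optimization Theory and Applications*, 2, 386–394.

Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica*, 62, 1–41.

Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM Journal on Applied Mathematics*, 46, 1098–1125.

Shephard, N. (1994). Local scale models: state space alternative to integrated GARCH processes. *Journal of Econometrics*, 60, 181–202.

Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. *Annals of Statistics*, 30, 754–783.

Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. American Mathematical Society.
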